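# Two-Sided Maximal Inequalities for Heavy-Tailed Random Vectors and Multiplier Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal inequalities under a variance bound and an integrable envelope are known to be sharp for the least favourable class of functions. They do not give the size of the supremum over a given class. We show that, for arbitrary independent mean zero random vectors, the expected $L_\infty$ norm of the sum equals the sum of two terms, up to universal constants. The first is determined by the two-dimensional marginals and is at most of the order of the Gaussian width. The second is a sup-norm chaining functional of the observed sample, which we bound by the extent to which random subsamples are shattered. As a consequence, we determine the order of the multiplier process over every function class under heteroscedastic, finite-variance noise with power tails: it is the Gaussian complexity plus a shattering term. The same formula gives the worst case over all noise with bounded conditional variance and bounded $q$-th moment, for every $q\ge2$.

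## 1 Introduction and Motivation

Let $(\xi_i,W_i)$, $1\le i\le n$, be independent pairs with $\mathbb E[\xi_i\mid W_i]=0$, and let $\mathcal F$ be a class of real-valued functions. We study

$$\phi_n(\mathcal F):=\mathbb E\left[\sup_{f\in\mathcal F}\left|\frac1n\sum_{i=1}^n\xi_if(W_i)\right|\right].$$

In the regression model $Y_i=\mu_0(W_i)+\xi_i$, rates for least squares over a class $\mathcal M$ are derived from $\phi_n(\mathcal F_\delta)$, where $\mathcal F_\delta=\{\mu-\mu_0:\mu\in\mathcal M,\ \|\mu-\mu_0\|\le\delta\}$. Han and Wellner (2019) treat heavy-tailed noise that is independent of the design. Kuchibhotla and Patra (2022) give upper bounds without independence.

Basu and Kuchibhotla (2025) ask for matching upper and lower bounds on such quantities when only $q$ moments exist. They study the worst case for $p$ functions under variance and envelope constraints, and Chang (2026) supplies matching lower bounds outside a range of very small variances. These results identify the hardest class of a given size. They leave open the order of $\phi_n(\mathcal F)$ for the class at hand.

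For Gaussian noise this question is answered by the majorizing measure theorem (Talagrand, 2021). There are also answers for random signs (Bednorz and Latała, 2014), log-concave tails (Hu et al., 2026) and Weibull tails (Bogucki, 2015). For heavy tails, the usual chaining and convex hull bounds cannot be reversed (Latała and Tkocz, 2015; Hu and Wang, 2026).

We prove that, for finite-variance noise with power tails and for every class $\mathcal F$,

$$\phi_n(\mathcal F)\ \asymp\ \mathbb E\left[\sup_{f\in\mathcal F}\left|\frac1n\sum_{i=1}^n\sigma_ig_if(W_i)\right|\right]+\frac1n\,\mathbb E[L].\tag{1}$$

Here $\sigma_i^2=\mathbb E[\xi_i^2\mid W_i]$, the $g_i$ are standard Gaussian, and $L$ is the total margin, weighted by the $|\xi_i|$, with which $\mathcal F$ can shatter the design points one after another. The constants depend only on the tail parameters. Thus heavy tails cost more than Gaussian noise exactly to the extent that the class can interpolate the large errors.

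Two results of wider scope lead to (1). The first is a two-sided maximal inequality for every distribution. The second is a multiscale Sauer–Shelah lemma for random subsamples.

Section 2 defines the functionals involved. Section 3 states these two results and compares them with earlier work. Section 4 treats heavy-tailed multipliers, and Section 5 lists open questions. Proofs are in the Supplement.

## 2 Problem Description

Let $X_1,\dots,X_n$ be independent mean zero random vectors in $\mathbb R^p$, not necessarily identically distributed. Our aim is to characterize

$$\mathcal E:=\mathbb E\left\|\frac1n\sum_{i=1}^nX_i\right\|_\infty$$

for each distribution. The symbols $\lesssim$ and $\asymp$ hide universal constants unless they carry a subscript. No constant depends on $p$, so the results extend to infinite classes by taking suprema over finite subclasses. We use this convention throughout.

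Put $J=\{-p,\dots,p\}$, $X_i(0)=0$ and $X_i(-j)=-X_i(j)$. The sample is recorded as the random set

$$T_X:=\{(X_1(j),\dots,X_n(j)):j\in J\}\subset\mathbb R^n.$$

**The variance term.** For $k\ge0$ let

$$\rho_k(j,j'):=\inf\left\{\rho>0:\ \sum_{i=1}^n\mathbb E\min\left\{\frac{(X_i(j)-X_i(j'))^2}{\rho^2},1\right\}\le2^k\right\},$$

and define

$$\Gamma:=\min_{(\pi_k)}\ \max_{j\in J}\ \sum_{k\ge0}2^k\rho_k(j,\pi_kj).$$

The minimum is over maps $\pi_k:J\to J$ with $\pi_0\equiv0$ and $|\pi_k(J)|\le2^{2^k}$. This is Talagrand's truncated chaining functional, and it depends only on the two-dimensional marginals. When variances exist, let $\mathcal G$ denote the value of $\mathcal E$ for independent centered Gaussian vectors with the same covariances as the $X_i$.

**The sample term.** A sequence of partitions $(\mathcal A_k)_{k\ge0}$ of a finite set is *admissible* if each refines the previous one, $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$. Write $A_k(t)$ for the cell containing $t$. For finite $T\subset\mathbb R^n$ let

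$$\gamma_1(T):=\inf_{(\mathcal A_k)}\max_{t\in T}\sum_{k\ge0}2^k\operatorname{diam}_\infty A_k(t),\qquad \beta(T):=\inf_{T'}\Big\{\gamma_1(T')+\max_{t\in T}\min_{s\in T'}\|t-s\|_1\Big\},$$

where $T'$ ranges over finite subsets of $\mathbb R^n$. Clearly $\beta(T)\le\gamma_1(T)$.

**The shattering term.** A *split* of $A\subset\mathbb R^n$ at coordinate $i$ with *margin* $h>0$ is a pair of nonempty sets $A_+,A_-\subset A$ such that $s_i-t_i\ge2h$ for all $s\in A_+$ and $t\in A_-$. For $R\subset[n]$ define recursively

$$L(A,R):=\sup\Big\{h+\tfrac12L(A_+,R\setminus\{i\})+\tfrac12L(A_-,R\setminus\{i\})\Big\}.\tag{2}$$

The supremum is over $i\in R$ and over splits of $A$ at $i$, with $\sup\emptyset=0$. Write $L(A)=L(A,[n])$.

In words, $L(A)$ is the largest expected sum of margins along a random branch of a binary tree of splits, where no branch uses a coordinate twice. If $A$ shatters $d$ coordinates with margin $h$ in the ordinary sense, then $L(A)\ge dh$. The functional is a weighted form of the dimension of Littlestone (1988). Sums of margins appear in Attias et al. (2023), and averages over branches in Filmus et al. (2023).

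## 3 Optimal Bounds for Arbitrary Distributions

### 3.1 Chaining in the sample norm

Our first result needs no assumption beyond the existence of the means.

**Theorem 3.1.** *For all $n,p\ge1$ and all independent mean zero $X_1,\dots,X_n$,*

$$n\mathcal E\ \asymp\ \Gamma+\mathbb E[\beta(T_X)].$$

**Corollary 3.1.** *If the $X_i$ have finite variances, then $\Gamma\lesssim n\mathcal G$, and hence*

$$\mathcal E\ \lesssim\ \mathcal G+\frac1n\,\mathbb E[\gamma_1(T_X)].$$

The proofs are in Sections S.1.1 and S.1.2.

Generic chaining with Bernstein's inequality gives a bound of the same shape (Talagrand, 2021; Dirksen, 2015). There, $\gamma_1$ is computed in the essential supremum norm or a sub-exponential norm, and both are infinite for heavy-tailed vectors. Corollary 3.1 needs the supremum norm only on the observed sample, while the leading term still uses the population covariance.

### 3.2 Analysis of the sample term

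Let $I^{(k)}$ be a uniformly random $k$-element subset of $[n]$, and set

$$\Phi(T):=\sum_{k=1}^n\frac1k\,\mathbb E[L(T,I^{(k)})].$$

**Theorem 3.2.** *For every finite $T\subset\mathbb R^n$, $\ \gamma_1(T)\lesssim\Phi(T)$.*

See Section S.1.3 for the proof. For $T\subset\{0,1\}^n$ the theorem says that $\ln|T|\lesssim\Phi(T)$. If $T$ has Littlestone dimension $d$, then $L(T,I^{(k)})\le\min\{k,d\}$, and we recover the Sauer–Shelah order $d\ln(en/d)$. Theorem 3.2 goes further in two ways. It uses typical subsets of coordinates rather than the worst ones, and it treats all scales at once with no logarithmic loss.

Combining the two theorems gives the following result, proved in Section S.1.4.

**Theorem 3.3.** *For all independent mean zero $X_1,\dots,X_n$,*

$$\Gamma+\mathbb E[L(T_X)]\ \lesssim\ n\mathcal E\ \lesssim\ \Gamma+\sum_{k=1}^n\frac1k\,\mathbb E[L(T_X,I^{(k)})].$$

In general the harmonic sum cannot be replaced by $\mathbb E[L(T_X)]$. Let $p=n$, and let $X_i$ be a uniformly chosen signed coordinate vector. Then $n\mathcal G\asymp\sqrt{\ln n}$ and $L(T_X)\le1$, while $n\mathcal E$ has the order $\ln n/\ln\ln n$ of the maximal load for balls in bins. Section 4 shows that power tails close this gap.

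### 3.3 A comparison with Bednorz and Martynek (2022)

Bednorz and Martynek (2022) prove that $\Gamma\lesssim n\mathcal E$. They deduce that every class is contained in a sum $\mathcal F_1+\mathcal F_2$, where $\mathcal F_1$ is controlled by Bernstein chaining and $\mathcal F_2$ by the positive process $\sup_{f\in\mathcal F_2}\sum_i|f(W_i)|$. To apply this, one must find the decomposition and then bound a second empirical process. Park and Pham (2024) describe such positive processes through the existence of small covers.

The lower bound in Theorem 3.1 follows from Bednorz and Martynek (2022) and Bednorz and Latała (2014). Our contribution is the upper bound, whose two terms can be estimated separately from the original class.

The closest precedents for pairing a Gaussian term with a sample term are asymptotic. Giné and Zinn (1984) characterize Donsker classes of sets through the Gaussian limit and the number of traces on the sample. Talagrand (1987) treats classes of functions through $\ell_1$ perturbations of their traces.

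Our proofs borrow three devices:

- the second sample of Vapnik and Chervonenkis (1971);
- Talagrand's telescoping of a functional along nested partitions;
- the removal of the "smaller side" of a split, as in the sequential Sauer–Shelah lemmas of Ben-David et al. (2009) and Rakhlin et al. (2015).

## 4 Optimal Bounds under Heavy Tails

We return to $\phi_n(\mathcal F)$ and assume $\sigma_i^2=\mathbb E[\xi_i^2\mid W_i]<\infty$. Here $X_i=(\xi_if(W_i))_{f\in\mathcal F}$. Let $T_W$ be the set $T_X$ obtained when every $\xi_i$ equals one, so that $T_X=\xi T_W$ with coordinatewise multiplication. Write

$$\mathcal G_n(\mathcal F):=\mathbb E\sup_{f\in\mathcal F}\left|\frac1n\sum_{i=1}^n\sigma_ig_if(W_i)\right|,\qquad \mathcal L_n(\mathcal F):=\frac1n\,\mathbb E[L(\xi T_W)].$$

Let $\mathcal G_n^0(\mathcal F)$ denote the first quantity with every $\sigma_i$ replaced by one.

**Theorem 4.1.** *Let $q>2$ and $K\ge1$. Suppose that, almost surely, for all $i$, $s\ge1$ and $x>0$,*

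$$\mathbb P(|\xi_i|>sx\mid W_i)\ge\frac{\mathbb P(|\xi_i|>x\mid W_i)}{Ks^q}\quad\text{and}\quad\mathbb P(|\xi_i|\ge\sigma_i\mid W_i)\ge\frac1K.\tag{3}$$

*Then, for every class $\mathcal F$ and every $n$,*

$$\phi_n(\mathcal F)\ \asymp_{q,K}\ \mathcal G_n(\mathcal F)+\mathcal L_n(\mathcal F)\ \asymp_{q,K}\ \mathcal G_n(\mathcal F)+\frac1n\,\mathbb E[\gamma_1(\xi T_W)].$$

The proof is in Section S.2.1. Condition (3) holds for Student and symmetric Pareto noise of index $q$, with a scale that may depend arbitrarily on $W_i$. Fixed designs are included.

Next we assume only moment conditions, of the kind used by Kuchibhotla and Patra (2022). Fix the law of $W$ and take IID pairs. Let $\mathcal N_q(\sigma,B)$ be the set of conditional laws of $\xi$ given $W$ that satisfy

$$\mathbb E[\xi\mid W]=0,\qquad\mathbb E[\xi^2\mid W]\le\sigma^2,\qquad\mathbb E|\xi|^q\le B^q.$$

Let $\Lambda_n(\mathcal F)$ be the supremum of $\mathcal L_n(\mathcal F)$ over $\mathcal N_q(\sigma,B)$.

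**Theorem 4.2.** *For every class $\mathcal F$, every $q\ge2$ and $0<\sigma\le B$,*

$$\frac{\sigma}{\sqrt q}\,\mathcal G_n^0(\mathcal F)+\Lambda_n(\mathcal F)\ \lesssim\ \sup_{\mathcal N_q(\sigma,B)}\phi_n(\mathcal F)\ \lesssim\ \sigma\,\mathcal G_n^0(\mathcal F)+q\,\Lambda_n(\mathcal F).$$

See Section S.2.2 for the proof. The endpoint $q=2$ is covered with no extra logarithm and no $L_{2,1}$ norm.

Suppose that $\mathcal M$ is convex and contains $\mu_0$. Then each term in these theorems, evaluated at $\mathcal F_\delta$ and divided by $\delta$, is nonincreasing in $\delta$. The critical radius solving $\phi_n(\mathcal F_\delta)=\delta^2$ therefore has the order of the larger of the Gaussian critical radius and the critical radius of the shattering term.

### 4.1 Properties of the bound

The shattering term is monotone in the $|\xi_i|$, so it can be estimated one outlier size at a time. Retain each design point independently with probability $\pi(W_i)$, and let $R$ be the set of retained indices. For $b>0$, let $\ell(b)$ be the supremum of $\mathbb E[L(T_W,R)]$ over all $[0,1]$-valued $\pi$ with $\pi\le\sigma^2/b^2$ and $\mathbb E[\pi(W)]\le B^q/b^q$.

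**Proposition 4.1.** *We have*

$$\sup_{b>0}\,b\,\ell(b)\ \le\ n\Lambda_n(\mathcal F)\ \le\ \int_0^\infty\ell(b)\,db.$$

*If $L(T_W,R)\le M|R|^\alpha$ for all samples and all $R$, with $0<\alpha<1/q$, then $\Lambda_n(\mathcal F)\le MBn^{1/q-1}/(1-\alpha q)$.*

The last bound corresponds to the radius $n^{-1/2+1/(2q)}$, which Han and Wellner (2019) obtained for noise independent of the design.

For the next result, recall that the pseudo-dimension of $T\subset\mathbb R^n$ is the VC dimension of the sets $\{(i,y):y<t_i\}$, $t\in T$.

**Proposition 4.2.** *In the setting of Section 2, let $q\ge2$ and $n^{-1}\sum_i\mathbb E\|X_i\|_\infty^q\le B^q$. Suppose that $\{(X_1(j),\dots,X_n(j)):1\le j\le p\}$ has pseudo-dimension at most $d$ almost surely, where $d\ge1$. Then*

$$\mathcal E\ \lesssim\ \mathcal G+qB\left(\frac dn\right)^{1-1/q}.$$

Both propositions are proved in Section S.2.3. One can always take $d\asymp\ln(2p)$, which recovers Proposition B.1 of Kuchibhotla and Patra (2022) up to the factor $q$. For VC classes, the bound of Chernozhukov et al. (2014) has remainder of order $Bdn^{1/q-1}\ln(eB/\sigma)$. Proposition 4.2 lowers the power of $d$, removes the logarithm, and has the Gaussian width itself as its leading term.

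As an example, let $W$ be uniform on $[0,1]$. Let $\mathcal F$ consist of the indicators of unions of at most $d\le n$ intervals of total length at most $\delta^2$. Then

$$\sup_{\mathcal N_q(\sigma,B)}\phi_n(\mathcal F)\ \asymp_q\ \sigma\,\mathcal G^0_n(\mathcal F)+\min\left\{B\left(\frac dn\right)^{1-1/q},\ \sigma\sqrt{\frac dn}\right\}.$$

The upper bound is Proposition 4.2, applied given the design with the exponents $q$ and $2$. For the lower bound, use Theorem 4.2 with symmetric noise that has magnitude $b=\min\{B(n/d)^{1/q},\sigma(n/d)^{1/2}\}$ with probability $d/n$ and vanishes otherwise. Any $d$ outliers are shattered with margin $b/2$, so $n\mathcal L_n(\mathcal F)\ge(b/2)\,\mathbb E\min\{\mathrm{Bin}(n,d/n),d\}\ge bd/4$.

## 5 Conclusions and Future Work

We have characterized the expected $L_\infty$ norm of a sum of independent random vectors, for each distribution, by a variance term and a sample term. For finite-variance multipliers with power tails, and in the worst case under a $q$-th moment bound, these terms become the Gaussian complexity and a shattering functional.

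Two questions remain. First, our results determine $\phi_n$ and the critical radius, which is the standard upper bound on the error of least squares. They do not determine the error itself, which can be smaller even for Gaussian noise. Second, we do not know the optimal dependence on $q$ in Theorem 4.2.

---

# Supplement

Throughout, $\varepsilon_i$ and $\eta_i$ are independent Rademacher variables. We use the following published results, together with the symmetrization inequalities $\frac12n\mathcal E\le\mathbb E\|\sum_i\varepsilon_iX_i\|_\infty\le2n\mathcal E$.

**(F1)** (Talagrand, 2014, Theorem 2.3.1.) If $T_k\subset\mathbb R^n$, $|T_0|=1$ and $|T_k|\le2^{2^k}$, then $\gamma_1(T)\lesssim\max_{t\in T}\sum_k2^k\operatorname{dist}_\infty(t,T_k)$. In particular, $\gamma_1(T)\lesssim\int_0^\infty\ln N(T,h)\,dh$, where $N(T,h)$ is the $\ell_\infty$ covering number.

**(F2)** (Majorizing measure theorem; Talagrand, 2021.) For a centered Gaussian vector $(Z(j))_{j\in J}$, there is an admissible sequence with $\max_j\sum_k2^{k/2}\operatorname{diam}A_k(j)\lesssim\mathbb E\max_jZ(j)$. Diameters are taken in the distance $\|Z(j)-Z(j')\|_{L_2}$.

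**(F3)** (Bednorz and Latała, 2014, Theorem 1.1.) Every finite $T\subset\mathbb R^n$ is contained in a sum $S_1+S_2$ of finite sets such that

$$\max_{t\in S_1}\|t\|_1+\mathbb E\max_{t\in S_2}\sum_ig_it_i\lesssim\mathbb E\max_{t\in T}\sum_i\varepsilon_it_i.$$

**(F4)** (Bednorz and Martynek, 2022; Talagrand, 2021, Theorem 11.7.1.) There are a universal constant $C_0$, an admissible sequence on $J$, and numbers $a_k(A)>0$ for $A\in\mathcal A_k$, such that

$$\sum_i\mathbb E\min\left\{\frac{(X_i(j)-X_i(j'))^2}{a_k(A)^2},1\right\}\le C_02^k\quad\text{for }j,j'\in A,$$

and $\max_j\sum_k2^ka_k(A_k(j))\le C_0\,\mathbb E\max_j\sum_i\varepsilon_iX_i(j)$. Here we exclude the trivial case in which all $X_i$ vanish.

**(F5)** (Ledoux and Talagrand, 1991, Proposition 6.8.) If the $X_i$ are symmetric and $\mathbb P(\|\sum_iX_i\|_\infty>x)\le1/24$, then $\mathbb E\|\sum_iX_i\|_\infty\lesssim x+\mathbb E\max_i\|X_i\|_\infty$.

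**(F6)** (Ledoux and Talagrand, 1991, Lemma 4.6.) Let $(\zeta_i)$ and $(\zeta_i')$ be sequences of independent symmetric variables, and let $K'\ge1$. If $\mathbb P(|\zeta_i|>x)\le K'\mathbb P(|\zeta'_i|>x)$ for all $i$ and $x>0$, then $\mathbb E\|\sum_i\zeta_iv_i\|\le K'\mathbb E\|\sum_i\zeta_i'v_i\|$ for all vectors $v_i$ in a normed space.

## S.1 Proofs of Results in Section 3

### S.1.1 Proof of Theorem 3.1

We begin with the upper bound. Replacing $X_i$ by $\varepsilon_iX_i$ changes neither $\Gamma$ nor $\beta(T_X)$, so we may assume that the $X_i$ are symmetric. Fix maps $\pi_k$ that attain $\Gamma$.

**Step 1: a second sample.** Let $Y$ and $Y'$ be independent copies of the sample. Put $(X_i,X_i')=(Y_i,Y_i')$ if $\eta_i=1$, and $(X_i,X_i')=(Y_i',Y_i)$ otherwise. Then $X$ and $X'$ are again independent copies of the sample. Let $\hat\jmath$ be the smallest maximizer of $\sum_iX_i(j)$ over $J$. It is independent of $X'$.

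Let $t_j=(Y_i(j),Y_i'(j))_{i\le n}\in\mathbb R^{2n}$ and $T=\{t_j:j\in J\}$. For $u=(u_i,u_i')_{i\le n}\in\mathbb R^{2n}$ define

$$D(u)=\sum_i\eta_i(u_i-u_i'),\qquad u^\circ_i=\begin{cases}u_i'&\text{if }\eta_i=1,\\u_i&\text{if }\eta_i=-1.\end{cases}$$

Then $t_j^\circ=(X_i'(j))_{i\le n}$ and $D(t_{\hat\jmath})=\|\sum_iX_i\|_\infty-\sum_iX_i'(\hat\jmath)$. The last sum is symmetric given $X$, so

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|_\infty>x\Big)\le2\,\mathbb P\big(D(t_{\hat\jmath})>x\big).\tag{E.1}$$

We have $T\subset T_Y\times T_{Y'}$. Taking products of the approximating sets, and using at level $k\ge1$ the product of their level $k-1$ partitions, gives

$$\beta(T)\le3\beta(T_Y)+3\beta(T_{Y'}).\tag{E.2}$$

**Step 2: the chain.** Fix $Y$ and $Y'$. Choose a finite set $T'$, an admissible sequence $(\mathcal A_k)$ on $T'$, and points $s_j\in T'$ such that for all $j$

$$\|t_j-s_j\|_1\le2\beta(T),\qquad\sum_{k\ge0}2^kr_k(j)\le2\beta(T),\qquad\text{where } r_k(j):=\operatorname{diam}_\infty A_k(s_j).$$

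We suppress $j$ from the notation where possible. Let $Q_k$ be the smallest coordinate box containing $A_k(s_j)$, and let $c_k$ be the coordinatewise projection onto $Q_k$. The boxes decrease with $k$ and eventually equal $\{s_j\}$.

We project the deterministic chain onto these random boxes:

$$m_k=c_k(t_{\pi_kj}),\qquad u_k=m_k-m_{k-1}\quad(k\ge1).$$

This chain has four properties.

1. We have $m_k=s_j$ for large $k$. Also $m_0=c_0(0)$ and $s_0\in Q_0$, so $\|m_0\|_1\le\|s_0\|_1\le2\beta(T)$.

2. The vector $u_k$ is determined by $A_k(s_j)$, $\pi_kj$ and $\pi_{k-1}j$. It therefore takes at most $8^{2^k}$ values as $j$ varies. Since $m_k,m_{k-1}\in Q_{k-1}$, we have $\|u_k\|_\infty\le r_{k-1}$.

3. Write $u_k=e_k-e_{k-1}+v_k$, where $e_k=c_k(t_{\pi_kj})-c_k(t_j)$ and $v_k=c_k(t_j)-c_{k-1}(t_j)$. Coordinatewise, $|e_k|\le\min\{|t_j-t_{\pi_kj}|,r_k\}$.

4. Each coordinate of $c_k(t_j)$ lies between those of $t_j$ and $s_j$, and moves monotonically towards that of $s_j$. Hence $\sum_k\|v_k\|_1\le\|t_j-s_j\|_1$. As $\|v_k\|_\infty\le r_{k-1}$,

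$$\sum_{k\ge1}2^{k/2}\|v_k\|_2\le\sum_{k\ge1}\sqrt{2^kr_{k-1}\|v_k\|_1}\le\frac12\sum_{k\ge1}\big(2^kr_{k-1}+\|v_k\|_1\big)\le3\beta(T).$$

**Step 3: two likely events.** Let $\Omega_1$ be the event that, for all $k\ge1$ and all $j$,

$$D(u_k)\le10\cdot2^{k/2}\|u_k^\circ\|_2+24\cdot2^k\|u_k\|_\infty.$$

Apply Lemma S.3.1 with $x=6\cdot2^k$ and use property 2. Given $Y$ and $Y'$, the event $\Omega_1$ fails with probability at most $2\sum_{k\ge1}(8e^{-6})^{2^k}<0.001$.

Next put $\rho_k=\rho_k(\hat\jmath,\pi_k\hat\jmath)$ and

$$U_k=\sum_i\min\left\{\frac{(X_i'(\hat\jmath)-X_i'(\pi_k\hat\jmath))^2}{\rho_k^2},1\right\}.$$

When $\rho_k=0$, each summand is read as the indicator that its numerator is nonzero. Given $X$, the variable $U_k$ is a sum of independent $[0,1]$-valued variables, and its mean is at most $2^k$. By the Chernoff bound, the event $\Omega_2=\{U_k\le8\cdot2^k\text{ for all }k\ge0\}$ fails with probability at most $\sum_{k\ge0}(e/8)^{8\cdot2^k}<0.001$.

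**Step 4: conclusion.** Take $j=\hat\jmath$. We have the elementary inequality $\min\{|y|,r\}^2\le(r+\rho)^2\min\{y^2/\rho^2,1\}$. With property 3, it shows that on $\Omega_2$

$$\|e_k^\circ\|_2\le(r_k+\rho_k)\sqrt{8\cdot2^k}.$$

Since $|D(u)|\le\|u\|_1$, on $\Omega_1\cap\Omega_2$ we obtain

$$D(t_{\hat\jmath})\le\|t_{\hat\jmath}-s_{\hat\jmath}\|_1+\|m_0\|_1+\sum_{k\ge1}D(u_k)\lesssim\beta(T)+\sum_{k\ge0}2^k(r_k+\rho_k)\lesssim\beta(T)+\Gamma.$$

Neither $\Omega_2$ nor the two ends of this display involve the choices made in Step 2, so those choices need not be measurable.

By (E.2) and Markov's inequality, $\beta(T)\le600\,\mathbb E[\beta(T_X)]$ with probability at least $0.99$. Hence, for a universal $C$ and $x=C(\Gamma+\mathbb E[\beta(T_X)])$, the right side of (E.1) is at most $0.024<1/24$. Finally,

$$2\max_i\|X_i\|_\infty=\operatorname{diam}_\infty T_X\le2\beta(T_X),$$

and (F5) gives the upper bound.

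**The lower bound by $\Gamma$.** Use (F4), and fix a universal $k_0\ge1$ with $2^{k_0}\ge C_0$. Set $\pi_k\equiv0$ for $k<k_0$, and let $\pi_{k+k_0}j$ be a fixed representative of $A_k(j)$. Then $\rho_{k+k_0}(j,\pi_{k+k_0}j)\le a_k(A_k(j))$.

For the first $k_0$ terms it suffices to bound $\rho=\rho_0(j,0)$. If $\rho>0$, then $U=\sum_i\min\{X_i(j)^2/\rho^2,1\}$ satisfies $\mathbb EU=1$ and $\mathbb EU^2\le2$. Hölder's inequality gives $\mathbb E\sqrt U\ge2^{-1/2}$, and Khinchine's inequality gives $\rho\lesssim\mathbb E|\sum_i\varepsilon_iX_i(j)|$. Thus $\Gamma\lesssim n\mathcal E$.

**The lower bound by $\beta$.** Let $T\subset\mathbb R^n$ be finite and put $b(T)=\mathbb E\max_{t\in T}\sum_i\varepsilon_it_i$. Take $S_1,S_2$ from (F3), apply (F2) to $S_2$, and choose a representative in each cell. Every $s\in S_2$ is then a finite sum $z_0+\sum_{k\ge1}z_k$, where $z_k$ depends only on $A_k(s)$ and $\sum_{k\ge1}2^{k/2}\|z_k\|_2\lesssim b(T)$.

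Let $\tilde z_k$ be $z_k$ with its $\min\{2^k,n\}$ largest coordinates in absolute value set to zero. Then

$$\|z_k-\tilde z_k\|_1\le2^{k/2}\|z_k\|_2,\qquad\|\tilde z_k\|_\infty\le2^{-k/2}\|z_k\|_2.$$

Let $T'$ be the set of the vectors $z_0+\sum_{k\ge1}\tilde z_k$. Every point of $T$ is at $\ell_1$ distance $\lesssim b(T)$ from $T'$. The partial sums up to index $k$ take at most $|\mathcal A_k|$ values, so (F1) gives

$$\gamma_1(T')\lesssim\max_{s\in S_2}\sum_k2^k\sum_{l>k}\|\tilde z_l\|_\infty\lesssim b(T).$$

Thus $\beta(T)\lesssim b(T)$. Symmetrization gives $\mathbb E[\beta(T_X)]\lesssim n\mathcal E$. ∎

### S.1.2 Proof of Corollary 3.1

Let $Z$ be a centered Gaussian vector with the covariance of $\sum_iX_i$. Then $\rho_k(j,j')\le2^{-k/2}\|Z(j)-Z(j')\|_{L_2}$. Take the partitions from (F2) and let $\pi_kj$ be a representative of $A_k(j)$, with $\pi_0\equiv0$. This gives $\Gamma\lesssim\mathbb E\|Z\|_\infty=n\mathcal G$. Now use Theorem 3.1 and $\beta\le\gamma_1$. ∎

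### S.1.3 Proof of Theorem 3.2

Let $I_\lambda$ contain each $i\in[n]$ independently with probability $\lambda$. Since $\int_0^1\binom nk\lambda^{k-1}(1-\lambda)^{n-k}\,d\lambda=1/k$,

$$\Phi(A)=\int_0^1\mathbb E[L(A,I_\lambda)]\,\frac{d\lambda}\lambda.\tag{E.3}$$

For a vector of caps $\kappa\in(0,\infty]^n$, define $L_\kappa$ by (2) with the restriction $h\le\kappa_i$. Define $\Phi_\kappa$ by (E.3) with $L_\kappa$ in place of $L$. We write $\Phi_h$ when all caps equal $h$.

**Step 1: lowering one cap.** Suppose $\kappa_i=h$, and let $\kappa'$ agree with $\kappa$ except that $\kappa_i'=2h/3$. Put $\tau=h/3$, and write $\Xi_\kappa=\exp(\Phi_\kappa/\tau)$ and $\Xi_{\kappa'}=\exp(\Phi_{\kappa'}/\tau)$. We claim that, for every split $A_\pm$ of $A$ at $i$ with margin $h$,

$$\Xi_\kappa(A)\ \ge\ \Xi_{\kappa'}(A)+\sqrt{\Xi_{\kappa'}(A_+)\,\Xi_{\kappa'}(A_-)}.\tag{E.4}$$

Fix $\lambda$ and let $I=I_\lambda\setminus\{i\}$. Put

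$$a_0=\mathbb E[L_{\kappa'}(A,I)],\qquad a_1=\mathbb E[L_{\kappa'}(A,I\cup\{i\})].$$

Let $b_0$ and $b_1$ be the averages of the corresponding quantities for $A_+$ and $A_-$. By Lemma S.3.2(a), both $a_1-a_0$ and $b_1-b_0$ are at most $2h/3$, and

$$\Delta_\lambda:=(1-\lambda)(a_0-b_0)+\lambda(a_1-b_1)\ge0.$$

Consequently,

$$a_1-b_0=\Delta_\lambda+(1-\lambda)(a_1-a_0)+\lambda(b_1-b_0)\le\Delta_\lambda+2h/3.$$

On sets of coordinates that omit $i$, the functionals $L_\kappa$ and $L_{\kappa'}$ agree. When $i$ is present we may start with the given split, so $\mathbb E[L_\kappa(A,I\cup\{i\})]\ge\max\{a_1,h+b_0\}$. Therefore

$$\mathbb E[L_\kappa(A,I_\lambda)]-\mathbb E[L_{\kappa'}(A,I_\lambda)]\ge\lambda(h+b_0-a_1)_+\ge\lambda(\tau-\Delta_\lambda)_+.$$

Now set

$$\bar\Delta:=\int_0^1\Delta_\lambda\frac{d\lambda}\lambda=\Phi_{\kappa'}(A)-\tfrac12\Phi_{\kappa'}(A_+)-\tfrac12\Phi_{\kappa'}(A_-),\qquad\mu:=e^{-\bar\Delta/\tau}\in(0,1].$$

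Since $\Delta_\lambda\ge0$,

$$(\tau-\Delta_\lambda)_+\ge(\tau-\Delta_\lambda)\min\{1,\mu/\lambda\}\ge\tau\min\{1,\mu/\lambda\}-\mu\Delta_\lambda/\lambda.$$

Integrating over $\lambda\in(0,1)$ gives

$$\Phi_\kappa(A)-\Phi_{\kappa'}(A)\ge\tau\mu\big(1+\ln(1/\mu)\big)-\mu\bar\Delta=\tau\mu.$$

Hence $\Xi_\kappa(A)\ge e^\mu\,\Xi_{\kappa'}(A)\ge(1+\mu)\,\Xi_{\kappa'}(A)$, which is (E.4).

**Step 2: one scale.** We claim that a set $A$ with $\operatorname{diam}_\infty A\le6h$ can be partitioned into sets $A^1,A^2,\dots$ of diameter at most $4h$ such that

$$\sum_l\exp\big(3\Phi_{2h/3}(A^l)/h\big)\le\exp\big(3\Phi_h(A)/h\big).\tag{E.5}$$

Start with the partition $\{A\}$ and all caps equal to $h$. For $i=1,\dots,n$ in turn, lower the $i$-th cap to $2h/3$ and treat each current cell $P$ as follows. Put $y=\min_{t\in P}t_i$ and

$$P_-=\{t\in P:t_i<y+2h\},\qquad P_+=\{t\in P:t_i>y+4h\}.$$

If $P_+$ is empty, keep $P$. Otherwise $P_\pm$ is a split with margin $h$. Let $P_*$ be whichever of $P_+$ and $P_-$ has the smaller value of $\Xi_{\kappa'}$, and replace $P$ by $P_*$ and $P\setminus P_*$. By (E.4) and monotonicity,

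$$\Xi_\kappa(P)\ge\Xi_{\kappa'}(P\setminus P_*)+\Xi_{\kappa'}(P_*).$$

In both cases the sum of $\Xi$ over the cells does not increase, and each resulting cell has width at most $4h$ in coordinate $i$. After $n$ rounds we have (E.5).

**Step 3: all scales.** We may assume $|T|\ge2$. Let $6h_0=\operatorname{diam}_\infty T$ and $h_m=(2/3)^mh_0$. A single split shows that $\mathbb E[L(T,I_\lambda)]\ge3\lambda h_0$, so $3h_0\le\Phi(T)$.

Iterating Step 2 gives nested partitions $\mathcal P_0=\{T\},\mathcal P_1,\dots$ whose cells $P_m(t)$ have diameter at most $6h_m$. For $m\ge1$ define

$$\nu_m(t)=\frac3{h_{m-1}}\Big(\Phi_{h_{m-1}}(P_{m-1}(t))-\Phi_{h_m}(P_m(t))\Big)\ge0.$$

By telescoping, $\sum_{m\ge1}h_{m-1}\nu_m(t)\le3\Phi(T)$.

Give the level $m$ cell $P_m(t)$ the weight $w_m(t)=\exp(-\sum_{l=1}^m\nu_l(t))$. By (E.5), the weights of the cells of $\mathcal P_m$ sum to at most one. Moreover, $\sum_{m\ge l}h_m=2h_{l-1}$, so

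$$\sum_mh_m\ln(1/w_m(t))\le6\Phi(T).$$

Let $H_m(t)=m+1+\log_2(1/w_m(t))$, which increases from $H_0=1$ to infinity. Form $T_k$ by taking one point from each cell, at any level $m$, with $H_m\le2^k$. The numbers $2^{-H_m}$ sum to at most one over all levels and cells. Hence $|T_k|\le2^{2^k}$, and $|T_0|=1$.

If $H_m(t)\le2^k<H_{m+1}(t)$, then $\operatorname{dist}_\infty(t,T_k)\le6h_m$. Therefore

$$\sum_k2^k\operatorname{dist}_\infty(t,T_k)\le12\sum_{m\ge0}h_mH_{m+1}(t)\lesssim h_0+\Phi(T)\lesssim\Phi(T).$$

The theorem follows from (F1). ∎

### S.1.4 Proof of Theorem 3.3

The upper bound follows from Theorem 3.1, the inequality $\beta\le\gamma_1$, and Theorem 3.2. Lemma S.3.2(b) and symmetrization give $\mathbb E[L(T_X)]\le2n\mathcal E$. Theorem 3.1 gives $\Gamma\lesssim n\mathcal E$. ∎

## S.2 Proofs of Results in Section 4

It suffices to consider finite $\mathcal F$. Apply Corollary 3.1 conditionally on the design, and then use Theorem 3.2, (E.3) and Lemma S.3.2(c). This gives

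$$\phi_n(\mathcal F)\lesssim\mathcal G_n(\mathcal F)+\frac1n\,\mathbb E[\gamma_1(\xi T_W)]\lesssim\mathcal G_n(\mathcal F)+\frac1n\int_0^1\mathbb E[L(\theta^\lambda\xi T_W)]\,\frac{d\lambda}\lambda,\tag{E.6}$$

where the $\theta_i^\lambda$ are IID Bernoulli$(\lambda)$ variables, independent of everything else. Conditional symmetrization and Lemma S.3.2(b) give

$$\mathcal L_n(\mathcal F)\le2\phi_n(\mathcal F).\tag{E.7}$$

### S.2.1 Proof of Theorem 4.1

Let $\lambda\le1/K$ and $s=(K\lambda)^{-1/q}\ge1$. By (3), for all $y>0$,

$$\mathbb P(s\theta_i^\lambda|\xi_i|>y\mid W_i)=\lambda\,\mathbb P(|\xi_i|>y/s\mid W_i)\le\mathbb P(|\xi_i|>y\mid W_i).$$

The functional $L(aT_W)$ is monotone and homogeneous in $(|a_i|)_i$ by Lemma S.3.2(c). Hence, for all $\lambda\in(0,1]$,

$$\mathbb E[L(\theta^\lambda\xi T_W)]\le\min\{1,(K\lambda)^{1/q}\}\,\mathbb E[L(\xi T_W)].$$

The last term of (E.6) is therefore at most $(q+\ln K)\mathcal L_n(\mathcal F)$.

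In view of (E.7), it remains to show that $\mathcal G_n(\mathcal F)\lesssim_{q,K}\phi_n(\mathcal F)$. When $\sigma_i>0$, condition (3) gives

$$\mathbb P(|\xi_i|>x\sigma_i\mid W_i)\ge K^{-2}\min\{1,(2x)^{-q}\}.$$

Thus $\mathbb P(\sigma_i|g_i|>y\mid W_i)\le K'\,\mathbb P(|\xi_i|>y\mid W_i)$ for all $y>0$, with $K'$ depending only on $q$ and $K$. Apply (F6) to $\sigma_ig_i$ and $\varepsilon_i\xi_i$ given the design, and remove the signs by symmetrization. ∎

### S.2.2 Proof of Theorem 4.2

Suppose the law of $\xi$ belongs to $\mathcal N_q(\sigma,B)$. Then so does that of $\lambda^{-1/q}\theta^\lambda\xi$, because the $q$-th moment is unchanged and the conditional variance is multiplied by $\lambda^{1-2/q}\le1$. Hence

$$\mathbb E[L(\theta^\lambda\xi T_W)]\le\lambda^{1/q}\,n\Lambda_n(\mathcal F).$$

Also $\mathcal G_n(\mathcal F)\le\sigma\mathcal G_n^0(\mathcal F)$ by (F6). The upper bound now follows from (E.6).

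For the lower bound, use (E.7) and note that $\xi=\sigma g/\sqrt q$ is admissible, since $(\mathbb E|g|^q)^{1/q}\le\sqrt q$ and $\sigma\le B$. ∎

### S.2.3 Proofs of Propositions 4.1 and 4.2

**Proposition 4.1.** Let $\pi$ be admissible for $\ell(b)$. The noise that equals $b\varepsilon$ with probability $\pi(W)$, and zero otherwise, belongs to $\mathcal N_q(\sigma,B)$. This gives the lower bound.

Conversely, take any noise in $\mathcal N_q(\sigma,B)$. By Markov's inequality, $\pi(w)=\mathbb P(|\xi|>b\mid W=w)$ is admissible for $\ell(b)$. Lemma S.3.2(d) gives the upper bound.

For the last claim, put $\|\xi\|_q=(\sum_i|\xi_i|^q)^{1/q}$. The set $\{i:|\xi_i|>b\}$ has at most $(\|\xi\|_q/b)^q$ elements and is empty for $b\ge\|\xi\|_q$. Lemma S.3.2(d) then gives $L(\xi T_W)\le M\|\xi\|_q/(1-\alpha q)$. Finally, $\mathbb E\|\xi\|_q\le n^{1/q}B$. ∎

**Proposition 4.2.** Put $F_i=\|X_i\|_\infty$ and $F=(\sum_iF_i^q)^{1/q}$. For $h>0$, consider the pairs $(i,y)$ with $y\in h(\mathbb Z+\frac12)$ and $|y|\le F_i$. Their number satisfies

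$$m(h)\le\sum_i\frac{4F_i}h\,\mathbf 1\{F_i\ge h/2\}\le2\left(\frac{2F}h\right)^q=d\left(\frac{h_*}h\right)^q,\qquad h_*:=2F(2/d)^{1/q}.$$

Let $\psi(m)=m$ for $m\le d$, and $\psi(m)=d\ln(em/d)$ for $m>d$. By the Sauer–Shelah lemma, the $p$ vectors induce at most $e^{\psi(m(h))}$ patterns on these pairs. Two vectors with the same pattern are within distance $h$ in $\ell_\infty$. Allowing for signs and for the origin, we get $\ln N(T_X,h)\le3\psi(m(h))$. This also holds when $m(h)=0$, since one ball then suffices.

By (F1),

$$\gamma_1(T_X)\lesssim\int_0^\infty\psi\big(d(h_*/h)^q\big)\,dh=dh_*\left(1+q+\frac1{q-1}\right)\lesssim q\,d^{1-1/q}F.$$

Since $\mathbb EF\le n^{1/q}B$, Corollary 3.1 completes the proof. ∎

## S.3 Auxiliary Lemmas and their proofs

**Lemma S.3.1.** *Let $u\in\mathbb R^{2n}$ and $x>0$, and use the notation of Section S.1.1. With probability at least $1-2e^{-x}$ over $\eta$,*

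$$D(u)\le4\sqrt x\,\|u^\circ\|_2+4x\|u\|_\infty.$$

*Proof.* We may assume $\|u\|_\infty=1$. Since $\sum_i(u_i-u_i')^2\le2\|u\|_2^2$, Hoeffding's inequality gives $D(u)\le2\sqrt x\,\|u\|_2$ with probability at least $1-e^{-x}$.

The variable $V=\|u^\circ\|_2^2$ is a sum of independent $[0,1]$-valued variables, and $\mathbb EV=\|u\|_2^2/2$. As $e^{-v}\le1-v/2$ on $[0,1]$, we have $\mathbb Ee^{-V}\le e^{-\|u\|_2^2/4}$. By Markov's inequality, $\|u\|_2^2\le4V+4x$ with probability at least $1-e^{-x}$. Combining the two bounds proves the lemma. ∎

**Lemma S.3.2.** *Let $A\subset\mathbb R^n$ be finite and nonempty. For $a\in\mathbb R^n$, write $aA=\{(a_it_i)_{i\le n}:t\in A\}$.*

*(a) $L_\kappa(A,R)$ is nondecreasing in $A$, $R$ and $\kappa$, and does not depend on $\kappa_i$ for $i\notin R$. Moreover, $L_\kappa(A,R)\le L_\kappa(A,R\setminus\{i\})+\kappa_i$.*

*(b) $L(A,R)\le\mathbb E\max_{t\in A}\sum_{i\in R}\varepsilon_it_i$.*

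*(c) $L(aA)$ is a nondecreasing, positively homogeneous function of $(|a_i|)_{i\le n}$, and $L(\mathbf 1_RA)=L(A,R)$.*

*(d) $L(aA)\le\int_0^\infty L(A,R_b)\,db$, where $R_b=\{i:|a_i|>b\}$.*

*Proof.* Each part is proved by induction on $|R|$ in (2).

(a) Only the last inequality needs comment. A first split at $i$ has value at most $\kappa_i+L_\kappa(A,R\setminus\{i\})$, by monotonicity in $A$. For a first split at another coordinate, apply the induction hypothesis to $A_+$ and $A_-$.

(b) The right side is nonnegative. Given a split at $i$, choose $y$ with $t_i\ge y+h$ on $A_+$ and $t_i\le y-h$ on $A_-$. Restrict the maximum to $A_+$ when $\varepsilon_i=1$ and to $A_-$ otherwise. Coordinate $i$ contributes at least $\frac12(y+h)+\frac12(h-y)=h$ on average. The induction hypothesis handles the remaining coordinates.

(c) If $a_i=0$, then $aA$ has no split at $i$. Otherwise its splits at $i$ are the images of those of $A$, with the margin multiplied by $|a_i|$ and the sides exchanged if $a_i<0$. Therefore

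$$L(aA,R)=\sup\Big\{|a_i|h+\tfrac12L(aA_+,R\setminus\{i\})+\tfrac12L(aA_-,R\setminus\{i\})\Big\},$$

where the supremum is over $i\in R$ with $a_i\ne0$ and over splits of $A$ at $i$. All three claims follow from this recursion.

(d) Let $\Psi(A,R)=\int_0^\infty L(A,R\cap R_b)\,db$, and take a split of $A$ at $i\in R$. Use (2) for $b<|a_i|$ and monotonicity in $A$ for $b\ge|a_i|$. This gives

$$\Psi(A,R)\ge|a_i|h+\tfrac12\Psi(A_+,R\setminus\{i\})+\tfrac12\Psi(A_-,R\setminus\{i\}).$$

Comparison with the recursion in (c) shows that $L(aA,R)\le\Psi(A,R)$. ∎
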